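# Penalized Model Averaging for Quantile Regressions: A Sharp Logarithmic Threshold for Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bao, Cai, Sun and Wang show that a penalized Kullback-Leibler (KL) criterion for averaging $M$ quantile regressions with $p$ regressors is asymptotically optimal if the oracle loss dominates $M\sqrt{np}$. For nested candidates and the asymmetric Laplace working density, this paper lowers that threshold to $\ln n$, using their criterion with an explicit penalty. It also proves that no weight choice works uniformly at any fixed multiple of $\ln n$. The loss is taken conditionally on the past. The result allows any $M\le p\le n^{1-c}$ and arbitrary misspecification of the error density. It requires a first moment of the response, regularity of the design and of the approximation errors, and a sign condition if the weights need not sum to one. With an estimated penalty, and conditional densities that are bounded, and Lipschitz and bounded away from zero at the quantile, the same threshold holds for the excess loss. For arbitrary candidates and possibly nonstationary regressors, a threshold $p\ln n$ is obtained under exponential error tails, polynomial growth bounds and a negligible penalty.

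**Keywords:** Quantile regression; Model averaging; Kullback-Leibler loss; Oracle inequality; Time series

**JEL Classification:** C22, C52.

## 1 Introduction

Since Koenker and Bassett (1978), quantile regression has been a basic tool for describing conditional distributions and forecasting risk. In applications it is seldom clear how many regressors or lags to include. Model averaging deals with this uncertainty by combining several fitted models. Its usual justification is asymptotic optimality: the ratio of the loss at the selected weights to the smallest loss over all weights, called the oracle loss, tends to one.

For least squares, Hansen (2007) introduced Mallows model averaging, Peng et al. (2023) weakened its conditions for nested models, and Peng (2026) studied its minimax rates. Zhang et al. (2016) developed KL criteria for generalized linear models. Yu et al. (2026) derived nonasymptotic bounds for averaging Lasso estimators with smooth objective functions and independent data.

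For quantile regression, Lu and Su (2015) and Wang et al. (2023) established the optimality of jackknife weights. Xu et al. (2023) pointed out that the final prediction error can be dominated by a term that does not depend on the weights, and removed that term. Gu et al. (2025) proved optimality for the resulting excess error with independent data. For nested models, their conditions require $n$ times the smallest excess error to dominate $p\sqrt n$. For time series, Bao, Cai, Sun and Wang (hereafter BCSW) proposed a penalized KL criterion. Their Theorem 1 gives optimality when

$$M^2np\,\zeta_n^{-2}\to0,\tag{1}$$

where $\zeta_n$ is the smallest KL loss at the pseudo-true parameters.

Condition (1) can exclude the models that matter. Suppose that the regressors are independent standard normal, the coefficients are $1/j$, the working density is correct, and all $M=p$ nested models are used. Then $\zeta_n$ is of order $n/p$, so (1) requires $p=o(n^{1/5})$. Bias and variance, however, balance at a model size of order $n^{1/2}$.

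Three difficulties arise in removing (1). First, the oracle loss may be much smaller than $p$, so uniform convergence over the parameter space is too crude. Second, the penalty has to match the overfitting of the criterion, which depends on the unknown density. Third, the estimators are nonlinear and nonsmooth, and their approximation errors accumulate over many candidates.

The key observation is that the KL loss protects against the second difficulty. When the oracle loss is large, the penalty is immaterial. When it is small, the true density is close enough to the working density for the penalty coefficient one to be correct. A slight inflation of that coefficient then absorbs the nonlinear errors of the large models. For nested candidates, under the assumptions of Section 3, this gives three results.

1. The criterion of BCSW satisfies $\mathrm{KL}(\widehat{\mathbf w})\le(1+\delta)\inf_{\mathbf w}\mathrm{KL}(\mathbf w)+O_p(\ln n)$ for every $\delta>0$ (Theorem 1). In the example above, any $p\le n^{1-c}$ is allowed.
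2. Under a smoothness condition on the density, an estimated penalty gives the same inequality for the excess loss, allowing heteroscedasticity (Theorem 2).
3. The order $\ln n$ cannot be improved by any weight choice (Theorem 3).

Theorem 4 treats arbitrary candidates without stationarity or mixing, at the price of a remainder $p\ln n$.

Several ideas come from earlier work. The description of nested averaging by monotone shrinkage factors follows Kneip (1994) and Beran and Dümbgen (1998). Slight overpenalization is used for Gaussian sequence models by Cavalier and Tsybakov (2001). The expansions use the identity of Knight (1998) and the convexity argument of Pollard (1991). Theorem 4 rests on standard likelihood arguments of the kind found in van de Geer (2000); the main contribution is Theorems 1–3.

Section 2 describes the estimator. Section 3 gives the main results, Section 4 treats general candidates, and Section 5 concludes. All proofs are in Appendix B.

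## 2 Model Averaging Estimation

### 2.1 Model Framework

Let $y_i$ be a scalar response and $\mathbf x_i=(x_{i1},x_{i2},\ldots)'$ a vector of regressors, $i=1,\ldots,n$. Their law may depend on $n$. Let $\mathcal F_{i-1}$ be generated by $\mathbf x_i$ and all earlier observations, and write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_{i-1})$. Given $\mathcal F_{i-1}$, the response has a density $f_i$ and a $\tau$th quantile $q_i$. Put

$$\varepsilon_i=y_i-q_i,\qquad \sigma^2=\tau(1-\tau),\qquad \rho_\tau(t)=t\{\tau-\mathbf 1(t<0)\}.$$

Except in Section 4, the working density is the asymmetric Laplace density $f(y,\mu)=\sigma^2e^{-\rho_\tau(y-\mu)}$.

The $m$th candidate uses a vector $\mathbf x_{i(m)}$ of $k_m$ regressors, and $p$ regressors are used in total. Its estimator $\widehat{\boldsymbol\theta}^{(m)}$ minimizes $\sum_i\rho_\tau(y_i-\mathbf x_{i(m)}'\boldsymbol\theta)$. For a weight vector $\mathbf w\in\mathcal W$, the averaged fit is

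$$\widehat\mu_i(\mathbf w)=\sum_{m=1}^Mw_m\mathbf x_{i(m)}'\widehat{\boldsymbol\theta}^{(m)},$$

and $\widehat{\boldsymbol\theta}(\mathbf w)\in\mathbb R^p$ is its coefficient vector.

### 2.2 Weight Choice Criterion

The loss is

$$\mathrm{KL}(\mathbf w)=\sum_{i=1}^n\int f_i(y)\ln\frac{f_i(y)}{f(y,\widehat\mu_i(\mathbf w))}\,dy,$$

which is assumed finite. Let $\mathbf w^*$ minimize it over $\mathcal W$. Write $K_i=\int f_i(y)\ln\{f_i(y)/f(y,q_i)\}dy$. The excess loss is $\mathrm{EKL}(\mathbf w)=\mathrm{KL}(\mathbf w)-\sum_iK_i$. It equals the expected check loss of the averaged fit minus that of the true quantile.

**Remark 1.** BCSW condition on $\mathbf x_i$ alone. The two losses coincide when $y_i$ depends on the past only through the infinite vector $\mathbf x_i$. This holds for independent data, for dynamically complete autoregressions, and for the simulation designs of BCSW. When the losses differ, only Theorem 4(iii) concerns theirs.

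The selected weight $\widehat{\mathbf w}$ is any measurable minimizer over $\mathcal W$ of

$$G_n(\mathbf w)=-\sum_{i=1}^n\ln f(y_i,\widehat\mu_i(\mathbf w))+\mathrm{pen}(\mathbf w).\tag{2}$$

The first penalty considered is

$$\mathrm{pen}(\mathbf w)=\lambda_n\sum_mw_mk_m,\qquad\lambda_n=1+\frac1{\ln\ln n}.\tag{3}$$

This is the criterion of BCSW with $\lambda_{n,1}=\lambda_n$ and $\lambda_{n,2}=0$.

For the excess loss, $k_m$ is replaced by a trace in the style of Takeuchi (1976), computed with the kernel estimator of Powell (1991). Let $\widehat\varepsilon_i$ be the residuals of the largest model, let $h=1/\ln n$, and define

$$\widehat H_m=\frac1{2h}\sum_i\mathbf 1(|\widehat\varepsilon_i|\le h)\,\mathbf x_{i(m)}\mathbf x_{i(m)}',\qquad 
\widehat d_m=\min\Big\{\sigma^2\sum_i\mathbf x_{i(m)}'\widehat H_m^{-1}\mathbf x_{i(m)},\ k_m\ln n\Big\}.$$

If $\widehat H_m$ is singular, set $\widehat d_m=k_m\ln n$. The second penalty is

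$$\mathrm{pen}(\mathbf w)=\lambda_n\sum_mw_m\widehat d_m.\tag{4}$$

### 2.3 Implementation Algorithm

**Step 1.** Fit the $M$ quantile regressions on the full sample.

**Step 2.** Form the penalty (3) or (4).

**Step 3.** Minimize (2), which is a linear program, and report $\widehat\mu_i(\widehat{\mathbf w})$.

## 3 Asymptotic Theories

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and "w.p.a.1" means with probability approaching one. Let $\widetilde{\mathbf x}_i=(x_{i1},\ldots,x_{ip},q_i)'$. Set $\varphi_i=\sigma^2$ in Theorem 1 and $\varphi_i=f_i(q_i)$ in Theorem 2.

**Assumption 1.** *The $m$th model uses the first $k_m$ regressors, where $x_{i1}=1$ and $1\le k_1<\cdots<k_M=p\le n^{1-c_0}$ for some $c_0\in(0,1)$. Also $\max_i\mathbb E|y_i|\le C$.*

**Assumption 2.** *The process $(\widetilde{\mathbf x}_i,\varphi_i)$ is stationary with finite second moments, and the $p$ regressors are linearly independent in $L_2$. W.p.a.1, the following hold for all $\mathbf v$ with $\mathbb E(\mathbf v'\widetilde{\mathbf x}_1)^2=1$.*

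*(i) For $\omega_i\equiv1$ and for $\omega_i=\varphi_i$,*
$$\Big|n^{-1}\sum_i\omega_i(\mathbf v'\widetilde{\mathbf x}_i)^2-\mathbb E\,\omega_1(\mathbf v'\widetilde{\mathbf x}_1)^2\Big|\le n^{-c_0}.$$

*(ii) For every $I\subset\{1,\ldots,n\}$,*
$$n^{-1}\sum_{i\in I}(\mathbf v'\widetilde{\mathbf x}_i)^2\le C\big(\sqrt{|I|/n}+n^{-c_0}\big).$$

**Assumption 3.** *The approximation error $A(k)=\min_{\boldsymbol\theta}\mathbb E(q_1-\sum_{j\le k}\theta_jx_{1j})^2$ satisfies $A(0)\le C$ and $A(p\wedge\lfloor\ln n\rfloor)-A(p)\to0$.*

**Assumption 4.** *Either (i) $\mathcal W$ is the unit simplex; or (ii) $\mathcal W=[0,1]^M$ and, w.p.a.1, the numbers $\mathbb E(\varphi_1\mathbf x_{1(m)})'\widehat{\boldsymbol\theta}^{(m)}$, $m\le M$, are all above $c$ or all below $-c$.*

**Assumption 5** (not used in Theorem 1). *Almost surely, $c\le f_i(q_i)\le C$ and $|f_i(q_i+s)-f_i(q_i)|\le C\min(1,|s|)$ for all $s$.*

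**Remark 2** (Discussion of the assumptions). Assumption 2 says that the sample second moments are stable and that no small set of observations dominates them. Assumption 3 is automatic when the process does not change with $n$ and $\mathbb Eq_1^2<\infty$, because $A(k)$ is monotone and bounded. Assumption 4(ii) concerns the weight set of BCSW. It asks that the average fitted quantiles lie on one side of zero, as is natural for value-at-risk. Assumptions 1–4 place no smoothness or positivity condition on $f_i$.

**Lemma 1.** *Let $(\widetilde{\mathbf x}_i,\varphi_i)$ be stationary with linearly independent regressors and $c\le\varphi_i\le C$. Then Assumption 2 holds, for some $c_0>0$, under either Condition (A.1) or Condition (A.2) of Appendix A.*

Condition (A.1) covers polynomial strong mixing with $p^4=o(n)$, the model size allowed by BCSW. Condition (A.2) allows $p\le n^{1-c}$ for sub-Gaussian designs that are geometrically $\beta$-mixing.

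**Theorem 1.** *Under Assumptions 1–4, with penalty (3), for every $\delta>0$,*

$$\mathrm{KL}(\widehat{\mathbf w})\le(1+\delta)\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)+O_p(\ln n).$$

*In particular, if $\inf_{\mathcal W}\mathrm{KL}/\ln n\to\infty$ in probability, then*

$$\frac{\mathrm{KL}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)}\xrightarrow{p}1.$$

*A sufficient condition for this divergence is*

$$\min_{k\le p}\{k+nA(k)\}/\ln n\to\infty.\tag{5}$$

The threshold involves neither $M$ nor $p$. For a fixed process, (5) holds whenever $A(k)>0$ and $\ln A(k)=o(k)$, that is, whenever the approximation error decays more slowly than exponentially.

If the working density is far from the truth, $\sum_iK_i$ can dominate the KL loss. The next theorem removes this term.

**Theorem 2.** *Under Assumptions 1–5, with penalty (4), all conclusions of Theorem 1 hold with $\mathrm{EKL}$ in place of $\mathrm{KL}$.*

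The term $\ln n$ counts the dyadic scales between $1$ and $n$ that $nA(k)$ can occupy. At each scale the oracle may cancel one component of the estimation noise. No data-driven rule can imitate this.

**Theorem 3.** *Let $x_{i1}=1$, let the other regressors be independent standard normal, and let $y_i=\sum_{j\le p}\theta_jx_{ij}+\varepsilon_i$, with independent errors of density $f(\cdot,0)$. Let $\mathcal W$ be the simplex or $[0,1]^M$. For every $C_*>0$ there are $\delta>0$, nested candidates with $p\asymp\ln n$, and parameter sets $\Theta_n$ with the following properties.*

*(i) Along every sequence in $\Theta_n$, Assumptions 1–5 hold, and $\inf_{\mathcal W}\mathrm{KL}\ge C_*\ln n$ w.p.a.1.*

*(ii) For every data-dependent $\widetilde{\mathbf w}\in\mathcal W$,*

$$\sup_{\boldsymbol\theta\in\Theta_n}P_{\boldsymbol\theta}\Big\{\mathrm{KL}(\widetilde{\mathbf w})\ge(1+\delta)\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)\Big\}\to1.$$

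Here $\mathrm{KL}=\mathrm{EKL}$, so the threshold is sharp for both Theorem 1 and Theorem 2.

## 4 Model Averaging for General Candidates and Nonstationary Data

Assumptions 1–5 are now dropped. The candidates may be any estimators that use $p$ regressors in total, $M$ is unrestricted, and $\mathcal W$ is any compact set. The penalty is any nonnegative continuous function, so both penalties of BCSW are allowed.

**Assumption 6.** *(i) The working density is $f(y,\mu)=\sigma^2a'(y)\exp[-\rho_\tau\{a(y)-a(\mu)\}]$, where $a$ is an increasing, continuously differentiable bijection of $\mathbb R$ with bounded derivative.*

*(ii) W.p.a.1, $\max_i\|(x_{i1},\ldots,x_{ip})\|$, $\|\widehat{\boldsymbol\theta}(\widehat{\mathbf w})\|$ and $\|\widehat{\boldsymbol\theta}(\mathbf w^*)\|$ are at most $n^C$.*

Part (i) is the tick-exponential family of Komunjer (2005), in normalized form and with a Lipschitz transformation. Part (ii) permits unit roots, polynomial trends and breaks.

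**Theorem 4.** *Suppose that Assumption 6 holds. Let $D_n=p\ln n$ and $\Delta=\mathrm{KL}(\widehat{\mathbf w})-\mathrm{KL}(\mathbf w^*)$.*

*(i) If $\sum_i\mathbb E\varepsilon_i^2=O(n)$, then $\Delta\le\mathrm{pen}(\mathbf w^*)+O_p(\sqrt{nD_n})$.*

*(ii) If $\mathbb E_ie^{c|\varepsilon_i|}\le C$ almost surely, then $\Delta\le2\,\mathrm{pen}(\mathbf w^*)+O_p\big(\sqrt{D_n\mathrm{KL}(\mathbf w^*)}+D_n\big)$.*

*(iii) Suppose that $(y_i,\mathbf x_i)$ is stationary, with $\beta$-mixing coefficients satisfying $n\beta_{\rm mix}(\ell_n)\to0$ for some $\ell_n\le n$. Then (i) and (ii) also hold when $f_i$, $q_i$ and $\mathbb E_i$ condition on $\mathbf x_i$ alone, with $D_n=\ell_np\ln n$.*

Under (ii), the weights are thus asymptotically optimal once the oracle loss dominates $p\ln n$ and the penalty at $\mathbf w^*$. Nonstationary regressors were left as an open case by BCSW.

## 5 Conclusion

For nested quantile regressions satisfying Assumptions 1–4, the penalized KL criterion is asymptotically optimal as soon as the oracle loss dominates $\ln n$, and this threshold cannot be lowered. Under Assumption 5, an estimated penalty extends the conclusion to the excess loss.

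These results do not contain Theorem 1 of BCSW in every case. The logarithmic threshold is proved only for nested candidates and the asymmetric Laplace working density. The loss that conditions on $\mathbf x_i$ alone is not treated when it differs from the loss used here and only strong mixing is available. Whether Assumption 4(ii) can be removed also remains open.

## References

Bao, H., Cai, Z., Sun, Y., and Wang, S. Penalized model averaging for high dimensional quantile regressions. Working paper.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Annals of Statistics*, 26:1826–1856.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18:1848–1869.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics*, 10:247–282.

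Gu, D., Liu, Q., and Zhang, X. (2025). Model averaging under flexible loss functions. arXiv:2501.09924.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75:1175–1189.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics*, 22:835–866.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26:755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46:33–50.

Komunjer, I. (2005). Quasi-maximum likelihood estimation for conditional quantiles. *Journal of Econometrics*, 128:137–164.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics*, 188:40–58.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y., and Yang, Y. (2023). On optimality of Mallows model averaging. arXiv:2309.13239.

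Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku*, 153:12–18.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, M., Zhang, X., Wan, A. T. K., You, K., and Zou, G. (2023). Jackknife model averaging for high-dimensional quantile regression. *Biometrics*, 79:178–189.

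Xu, W., Zhang, X., Chiou, J.-M., and Sun, Y. (2023). Functional data-driven quantile model averaging with application to cryptocurrencies. arXiv:2310.01970.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22:94–116.

Yu, D., Li, W., and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Zhang, X., Yu, D., Zou, G., and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, 111:1775–1790.

## Appendix A

The mixing coefficients below are those of $(\widetilde{\mathbf x}_i,\varphi_i)$.

**Condition (A.1).** *$p^4/n\to0$. For some $r>8$, $\|\mathbf v'\widetilde{\mathbf x}_1\|_{L_r}\le C\|\mathbf v'\widetilde{\mathbf x}_1\|_{L_2}$ for all $\mathbf v$, and the strong mixing coefficients satisfy $\sum_l\alpha(l)^{1-8/r}\le C$.*

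**Condition (A.2).** *The sub-Gaussian norm of $\mathbf v'\widetilde{\mathbf x}_1$ is at most $C\|\mathbf v'\widetilde{\mathbf x}_1\|_{L_2}$ for all $\mathbf v$. For some $\ell_n$, $n\beta_{\rm mix}(\ell_n)\to0$ and $p\ell_n\le n^{1-c}$.*

## Appendix B

The symbol $\kappa$ stands for $n^{-c}$, where $c>0$ may decrease from line to line. It therefore absorbs constants and powers of $\ln n$. Inequalities are asserted for large $n$.

**Proof of Lemma 1.** Choose an $L_2$-orthonormal basis of the span of $\widetilde{\mathbf x}_i$. Its dimension is at most $p+1$.

Under (A.1), Davydov's covariance inequality gives variance $O(1/n)$ for the sample mean of any product of at most four coordinates, with or without the factor $\varphi_i$. The second-moment matrices therefore have Frobenius error $O_p(p/\sqrt n)$, which gives (i). The fourth-moment tensor has error $O_p(p^2/\sqrt n)=o_p(1)$. Hence $n^{-1}\sum_i(\mathbf v'\widetilde{\mathbf x}_i)^4\le C$ uniformly, and Cauchy–Schwarz gives (ii).

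Under (A.2), split the sample into residue classes modulo $\ell_n$. A class of size $N$ is within total variation distance $N\beta_{\rm mix}(\ell_n)$ of an independent sample (Yu, 1994). We may thus treat each class as independent, at total cost $n\beta_{\rm mix}(\ell_n)$.

For $s$ independent isotropic sub-Gaussian vectors in $\mathbb R^d$, the sample second-moment matrix has operator-norm error at most $C\max(e,e^2)$, where $e=(\sqrt d+t)/\sqrt s$, with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Taking $t^2=3\ln n$, for $\widetilde{\mathbf x}_i$ and for $\sqrt{\varphi_i}\,\widetilde{\mathbf x}_i$, gives (i). For subsets of size $s$ in a class, take $t^2=s\ln(eN/s)+3\ln n$ and use a union bound. Their sums of squares are at most $C(p+\ln n+\sqrt{sN})$. Summing over classes and using Cauchy–Schwarz gives (ii). □

The next lemma uses an exponential inequality of Bercu and Touati (2008).

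**Lemma 2.** *For each $\vartheta$ in a finite set $\Theta$, let $X_i(\vartheta)$ be $\mathcal F_i$-measurable and conditionally square integrable. Put $V=\sum_i(X_i^2+\mathbb E_iX_i^2)$ and $x=\ln(n^3|\Theta|)$. With probability at least $1-n^{-2}$, every $\vartheta$ with $V\le n^8$ satisfies*

$$\Big|\sum_i(X_i-\mathbb E_iX_i)\Big|\le C\sqrt{x(V+n^{-8})}.$$

**Proof.** Let $Y_i=X_i-\mathbb E_iX_i$. Since $e^{y-y^2/2}\le1+y+y^2/2$ and $\sum_i(Y_i^2+\mathbb E_iY_i^2)\le3V$, we have $\mathbb E\exp(t\sum_iY_i-3t^2V/2)\le1$. Thus $t\sum_iY_i\le3t^2V/2+x$, except with probability $e^{-x}$. Take a union bound over $\Theta$ and over $t=\pm2^j\sqrt x$, $|j|\le5\log_2n$. Then choose $2^j$ within a factor two of $(V+n^{-8})^{-1/2}$. □

**Coordinates for Theorems 1–3.** Apply Gram–Schmidt to $x_{i1},\ldots,x_{ip},q_i$, in this order, with inner product $n\mathbb E(\varphi_i\,\cdot\,\cdot)$. This gives $\mathcal F_{i-1}$-measurable vectors $z_i\in\mathbb R^{p+1}$, with $q_i=z_i'\beta$ for a nonrandom $\beta$. The last coordinate is omitted if $A(p)=0$. Put

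$$B_k=\sum_{j>k}\beta_j^2\asymp nA(k),\qquad s_j^2=\sigma^2n\mathbb Ez_{1j}^2\in[c,C],\qquad d_k=\sum_{j\le k}s_j^2.$$

In Theorem 1, $d_k=k$. By Assumption 2, w.p.a.1,

$$\Big\|\sum_i\varphi_iz_iz_i'-I\Big\|+\Big\|\sum_iz_iz_i'-n\mathbb Ez_1z_1'\Big\|\le\kappa,\qquad\sum_{i\in I}(z_i'u)^2\le C\big(\sqrt{|I|/n}+n^{-c_0}\big)\|u\|^2.\tag{B.1}$$

In probability bounds, we replace $z_i$ by zero from the first $i$ at which $\|\sum_{l\le i}z_lz_l'\|>C$ or $\|z_i\|^2>\kappa$. This preserves measurability and changes nothing on the event (B.1).

Let $\psi_i=\tau-\mathbf 1(\varepsilon_i<0)$ and $S=\sum_iz_i\psi_i$. Note that $\mathbb E_i\psi_i=0$ and $\mathbb E_i\psi_i^2=\sigma^2$. Define

$$\chi_i(t)=\int_0^t\{\mathbf 1(\varepsilon_i\le s)-\mathbf 1(\varepsilon_i\le0)\}ds,\qquad D(u)=\sum_i\mathbb E_i\chi_i(z_i'u),\qquad r(u)=\sum_i\chi_i(z_i'u)-D(u).$$

The function $D$ is convex and nonnegative, with $D(0)=0$. By Knight's identity,

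$$\mathcal L(u):=\sum_i\{\rho_\tau(\varepsilon_i-z_i'u)-\rho_\tau(\varepsilon_i)\}=-S'u+D(u)+r(u).$$

Let $\widehat\beta^m$ be the $m$th estimator in these coordinates, padded with zeros, and put $u(\mathbf w)=\sum_mw_m\widehat\beta^m-\beta$. Set $K=\sum_iK_i$ in Theorem 1 and $K=0$ in Theorem 2. In both cases the relevant loss is $\mathcal R(\mathbf w)=K+D(u(\mathbf w))$. Up to a term that does not depend on $\mathbf w$,

$$G_n(\mathbf w)=\mathcal R(\mathbf w)-S'u(\mathbf w)+r(u(\mathbf w))+\mathrm{pen}(\mathbf w).\tag{B.2}$$

A subscript $\le k$ or $>k$ sets the other coordinates of a vector to zero. Finally, let $\eta_n=(\ln\ln n)^{-2}$ and $b=c_0/4$.

**Lemma 3.** *(a) W.p.a.1, $\big|\|S_{\le k}\|^2-d_k\big|\le\eta_nk+\ln n$ for all $k\le p$.*

*(b) Let $T_j=\sum_{l\ge j}\beta_lS_l$. There is $Y=O_p(\sqrt{\ln n})$ such that $\max_j|T_j|\le C\sqrt n\,Y$ and, for every nondecreasing $h\in[0,1]^{p+1}$,*

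$$\Big|\sum_jh_j\beta_jS_j\Big|\le Y\Big\{1+\Big(2\sum_jh_j^2\beta_j^2\Big)^{1/2}\Big\}.$$

**Proof.** (a) Fix $k$, restrict all vectors to their first $k$ coordinates, and let $U_i=\sum_{l\le i}z_l\psi_l$. Then

$$\|S\|^2-\sigma^2\sum_i\|z_i\|^2=\sum_i\|z_i\|^2(\psi_i^2-\sigma^2)+2\sum_i\psi_iz_i'U_{i-1}.$$

Both sums on the right are martingales. The first has variance at most $Ck$. The second has variance at most $C\,\mathbb E\sum_i(z_i'U_{i-1})^2$.

To bound the latter, give observation $i$ the $\mathcal F_{i-1}$-measurable label $\lceil k^{-1/2}\sum_{l\le i}\|z_l\|^2\rceil$. This creates $O(\sqrt k)$ consecutive blocks, each with $\sum\|z_i\|^2\le C\sqrt k$. Within a block write $U_{i-1}=U+U_i^\circ$, where $U$ is the sum before the block. Then

$$\sum_{i\in\text{block}}(z_i'U_{i-1})^2\le C\|U\|^2+C\sqrt k\max_i\|U_i^\circ\|^2.$$

By Doob's inequality this has expectation at most $Ck$. The total variance is therefore $O(k^{3/2})$.

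Apply Chebyshev's inequality at level $k^{0.9}\ln\ln n$, for $k=1,2^4,3^4,\ldots$ and $k=p$. The error probabilities sum to $o(1)$. Monotonicity of $\|S_{\le k}\|^2$ fills the gaps, which have length $O(k^{3/4})$. By (B.1), the total error is at most $\kappa k+Ck^{0.9}\ln\ln n\le\eta_nk+\ln n$.

(b) Hoeffding's lemma gives $\mathbb Ee^{v'S}\le e^{C\|v\|^2}$. Hence $T_j$ has sub-Gaussian increments for the distance $|B_{j-1}-B_{j'-1}|^{1/2}$. For $0\le l\le\lceil\log_2(Cn)\rceil$, put

$$Y_l=2^{-l/2}\max\{|T_j|:B_{j-1}\le2^l\}.$$

The index set here has covering number at most $1+2^l/t^2$ at radius $t$. Dudley's tail inequality thus gives $\mathbb EY_l^2\le C$. Set $Y^2=\sum_lY_l^2$.

Let $\Delta_j=h_j-h_{j-1}\ge0$, with $h_0=0$. For $l\ge1$, let $H_l$ be the sum of $\Delta_j$ over $B_{j-1}\in(2^{l-1},2^l]$. Then

$$\Big|\sum_jh_j\beta_jS_j\Big|=\Big|\sum_j\Delta_jT_j\Big|\le Y_0+\sum_{l\ge1}H_l2^{l/2}Y_l,$$

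$$\sum_jh_j^2\beta_j^2=\sum_{j,j'}\Delta_j\Delta_{j'}B_{\max(j,j')-1}\ge\sum_{l\ge1}H_l^22^{l-1}.$$

Cauchy–Schwarz completes the proof. □

Let $\mathbb V_k$ be the span of $\beta$ and the first $k$ coordinate vectors. Define

$$e^m=\widehat\beta^m-(\beta+S)_{\le k_m},\qquad\omega(t)=(t/n)^{1/8}+\kappa,\qquad\Phi(t)=\{C(t/n)^{1/16}+\kappa\}\sqrt t.$$

**Lemma 4.** *Let $\delta_n\to0$. W.p.a.1, statement (a) holds, and (b)–(d) hold whenever $K\le n^{1-b}$.*

*(a) $|r(u)|\le C\sqrt{p\ln n}\,\|u\|+n^{-2}$ for $\|u\|\le n$.*

*(b) $|r(u)-r(v)|\le\kappa\sqrt k\,\|u-v\|+n^{-2}$ for all $1\le k\le p$ and $u,v\in\mathbb V_k$ with $\|u\|^2,\|v\|^2\le n^{1-b/2}$.*

*(c) $|D(u)-\|u\|^2/2|\le C\omega(\|u\|^2)(\|u\|^2+K)$ for $\|u\|^2\le n$.*

*(d) $\|e^m\|\le\kappa(\sqrt{k_m}+\sqrt K)+\Phi(B_{k_m})$ for all $m$ with $B_{k_m}\le\delta_nn$.*

**Proof.** Let $P_i$ be the conditional law of $\varepsilon_i$, and let $P_0$ have density $f(\cdot,0)$. The squared Hellinger distance is at most the KL divergence, so every event $E$ satisfies

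$$\big|\sqrt{P_i(E)}-\sqrt{P_0(E)}\big|\le\sqrt{K_i}.\tag{B.3}$$

*Parts (a) and (b).* For each $k$, take an $n^{-4}$-net of the ball of radius $n$ in $\mathbb V_k$. Apply Lemma 2 to pairs $(u,v)$ from the net, with $X_i=\chi_i(z_i'u)-\chi_i(z_i'v)$. Here $x\le Ck\ln n$, and

$$|X_i|\le|z_i'(u-v)|\,\mathbf 1\{|\varepsilon_i|\le|z_i'u|\vee|z_i'v|\}.$$

The function $r$ is $C\sqrt n$-Lipschitz, so passing from the net to the ball costs at most $n^{-2}$. The bound $V\le C\|u-v\|^2$ gives (a).

For (b), put $t=n^{-b/6}$. At most $Cn^{1-b/6}$ indices have $|z_i'u|\vee|z_i'v|>t$. By (B.3) or Assumption 5,

$$\sum_iP_i([-t,t])\le C(nt+K)\le Cn^{1-b/6}.$$

W.p.a.1, the number of $i$ with $|\varepsilon_i|\le t$ is at most twice this sum plus $\ln n$. This follows from $\mathbb E_i\exp\{\mathbf 1_E-2P_i(E)\}\le1$. Consequently $V\le2\sum_i\pi_i\{z_i'(u-v)\}^2$, with $\pi_i\in[0,1]$ and $\sum_i\pi_i\le Cn^{1-b/6}$. Such a weighted sum is largest when the weights are indicators. Thus (B.1) gives $V\le\kappa\|u-v\|^2$, and (b) follows.

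*Part (c).* Put $t_i=z_i'u$, $t=(\|u\|^2/n)^{1/4}+n^{-c_0}$ and $I=\{i:|t_i|>t\}$. Then $|I|\le C\|u\|^2/t^2$, so (B.1) gives $\sum_It_i^2\le Ct\|u\|^2$. Under Assumption 5,

$$|\mathbb E_i\chi_i(t_i)-\varphi_it_i^2/2|\le Ct_i^2\min(1,|t_i|).$$

The right side sums to at most $Ct\|u\|^2$, which proves (c) for Theorem 2.

For Theorem 1, the same calculation applies with $P_0$ in place of $P_i$. If $E$ is the interval between $0$ and $s$, then $P_0(E)\le|s|/4$, and (B.3) gives

$$|P_i(E)-P_0(E)|\le\min\{2\sqrt{K_i},\ K_i+\sqrt{K_i|s|}\}.$$

Restoring $P_i$ therefore changes $D(u)$ by at most

$$\sum_{i\notin I}|t_i|(K_i+\sqrt{K_it})+2\sum_{i\in I}|t_i|\sqrt{K_i}\le C\sqrt t\,(\|u\|^2+K).$$

*Part (d).* Parts (a) and (b) imply $|r(u)|\le\kappa(\|u\|^2+k)$ for $u\in\mathbb V_k$ with $\|u\|\le n$. Use (b) when $\|u\|^2\le n^{1-b/2}$, and (a) otherwise.

Let $\varrho=k_m+B_{k_m}+K+\ln n=o(n)$. On the parameter space of model $m$, the function $-S'u+\|u\|^2/2$ equals a constant plus $\|u-u^m\|^2/2$, where $u^m=S_{\le k_m}-\beta_{>k_m}$. By Lemma 3(a), $\|u^m\|^2\le C\varrho$. Within distance $\sqrt\varrho$ of $u^m$, this quadratic differs from the convex function $\mathcal L$ by at most $C\omega(\varrho)\varrho$. Hence every minimizer satisfies $\|e^m\|^2\le C\omega(\varrho)\varrho$. Since $k_m+K+\ln n\le3n^{1-b}$, part (d) follows. □

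**Proof of Theorems 1 and 2.** Let $R^*=\mathcal R(\mathbf w^*)$. Fix $a_n\le n^{1-b}$ with $a_n/\ln n\to\infty$, and put $R=R^*+a_n$. We show that $\mathcal R(\widehat{\mathbf w})\le R^*+o_p(R)$. This gives the stated inequality, because $a_n/\ln n$ may diverge arbitrarily slowly.

We work on the events of Lemmas 3 and 4 and on $\{Y^2\le\sqrt{a_n\ln n}\}$. All $o(\cdot)$ terms below are uniform in $\mathbf w$. Under Assumption 4(ii) we take the positive sign, so that $\widehat\beta^m_1\ge c\sqrt n$ for every $m$. The other sign is symmetric.

*Step 1: a preliminary bound.* At most $Cn/T^2$ indices have $|z_i'u|>T\|u\|/\sqrt n$. For a large constant $T$, (B.1) shows that the remaining indices carry a sum of squares of at least $c\|u\|^2$. Hence $\sum_i|z_i'u|\ge c\sqrt n\|u\|$.

Since $\rho_\tau(t)\ge c|t|$, comparison with the zero fit shows that the first candidate's fit has $\ell_1$ norm $O_p(n)$. Comparison with that candidate gives the same bound for the fits at $\widehat{\mathbf w}$ and $\mathbf w^*$. Thus $\|u\|=O_p(\sqrt n)$ at both points, and Assumption 4 gives $\sum_mw_m^*=O_p(1)$. By (B.2) and Lemmas 3(a) and 4(a),

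$$\mathcal R(\widehat{\mathbf w})-R^*=O_p(\sqrt{np\ln n}+p\ln n)=o_p(n^{1-b}).$$

This settles the case $R^*>n^{1-b}$.

From now on, suppose $R^*\le n^{1-b}$. Then $K\le n^{1-b}$. Lemma 4(c) and convexity give

$$\|u(\mathbf w)\|^2\le Cn^{1-b}\tag{B.4}$$

at both $\widehat{\mathbf w}$ and $\mathbf w^*$. In particular, $B_p\le Cn^{1-b}$.

*Step 2: approximation by monotone shrinkage.* By Assumption 3, there is $\delta_n\to0$, with $\delta_n\ge1/\ln n$, such that $B_k\le\delta_nn$ for all $k\ge p\wedge\lfloor\ln n\rfloor$. Call model $m$ *poor* if $B_{k_m}>\delta_nn$. Let $k_0<\ln n$ be the size of the largest poor model, with $k_0=0$ if there is none. The largest model is not poor.

Write $\sum'$ for a sum over the models that are not poor. For $\mathbf w\in\mathcal W$, define

$$\gamma_j=\sum\nolimits'w_m\mathbf 1(k_m\ge j),\qquad g=(\gamma_1-1)_+,\qquad e=\sum\nolimits'w_me^m,$$

$$Q=\sum_{j>k_0}\{s_j^2\gamma_j^2+(1-\gamma_j)^2\beta_j^2\},\qquad N=Q+\|u\|^2+ng^2+R,$$

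where $u=u(\mathbf w)$. The sequence $\gamma_j$ is nonincreasing, with $\gamma_1=\gamma_{k_0+1}$ and $\gamma_{p+1}=0$. For $j>k_0$,

$$u_j=\gamma_jS_j-(1-\gamma_j)\beta_j+e_j.\tag{B.5}$$

We first bound the accumulated errors $e^m$. By summation by parts and Cauchy–Schwarz,

$$\sum\nolimits'w_m\sqrt{k_m}\le\sum_j\gamma_j/\sqrt j\le2\gamma_1\sqrt{k_0}+C\sqrt{Q\ln n}\le C\sqrt{N\ln n}.\tag{B.6}$$

Also $\gamma_1\sqrt K\le C\sqrt N$. Next, consider the models that are not poor and have $B_{k_m}>t$, and let $k$ be their largest size. Their total weight is

$$\gamma_1-\gamma_{k+1}\le g+(1-\gamma_{k+1})_+\le g+\sqrt{Q/t}.$$

Grouping these models by dyadic values of $B_{k_m}\in(1,\delta_nn]$ gives

$$\sum\nolimits'w_m\Phi(B_{k_m})\le\kappa\gamma_1+C(\delta_n^{1/16}+\kappa)(g\sqrt n+\sqrt Q).$$

Lemma 4(d) now yields

$$\sum\nolimits'w_m\|e^m\|=o(\sqrt N).\tag{B.7}$$

Lemma 3(a) and summation by parts give

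$$\Big|\sum_{j>k_0}\gamma_j^2(S_j^2-s_j^2)\Big|\le C\eta_nQ+3\gamma_1^2\ln n=o(N).$$

For $j>k_0$, let $h_j=(1-\gamma_j)_+$ and $g_j=(\gamma_j-1)_+$, and set $h_j=0$ for $j\le k_0$. Then

$$1-\gamma_j=h_j-g_j,\qquad\gamma_j(1-\gamma_j)=h_j-h_j^2-g_j-g_j^2.$$

Lemma 3(b) applies to $h_j$ and $h_j^2$. The sequences $g_j$ and $g_j^2$ are nonincreasing, so summation by parts bounds their contributions by $C(g+g^2)\sqrt n\,Y$. Therefore

$$\Big|\sum_{j>k_0}(1-\gamma_j)\beta_jS_j\Big|+\Big|\sum_{j>k_0}\gamma_j(1-\gamma_j)\beta_jS_j\Big|=o(N).\tag{B.8}$$

Squaring (B.5) and combining these bounds,

$$\|u_{>k_0}\|^2=Q+o(N).\tag{B.9}$$

On the simplex, $g=0$. Under Assumption 4(ii), Lemma 4(d) for the largest model gives $\beta_1\ge c\sqrt n$. The poor models contribute nonnegatively to the first coordinate, so $u_1\ge\gamma_1(\beta_1+S_1)+e_1-\beta_1$. Hence $ng^2\le C\|u\|^2+o(N)$.

In both cases, $N\le C(\|u\|^2+R)$. By Lemma 4(c), every $\mathbf w$ satisfying (B.4) has

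$$\mathcal R(\mathbf w)=K+\|u\|^2/2+o(N),\qquad N\le C\{\mathcal R(\mathbf w)+a_n\}.\tag{B.10}$$

In particular, $Q(\mathbf w^*)\le CR$.

*Step 3: expansion of the criterion.* Let $k^*=p\wedge\lceil C_1R\rceil$, for a large constant $C_1$. If $k^*<p$, the bound on $Q(\mathbf w^*)$ forces $\gamma_{k^*}(\mathbf w^*)<1/2$. If $k^*=p$, recall that $\gamma_{p+1}=0$. In either case,

$$B_{k^*}\le4Q(\mathbf w^*)\le CR.\tag{B.11}$$

A model with $k_m>k^*$ is therefore not poor. It satisfies $\|e^m\|\le\kappa\sqrt{k_m}$, and $v^m=\widehat\beta^m-\beta_{\le k^*}$ has norm at most $C\sqrt{k_m}$.

Fix $\mathbf w$ satisfying (B.4), and put $\Gamma=\sum'w_md_{k_m}$. The vector $v^0=u-\sum_{k_m>k^*}w_mv^m$ belongs to $\mathbb V_{k^*}$. Add the terms $w_mv^m$ to $v^0$ one at a time, in increasing order of $m$. The addition of $w_mv^m$ takes place in $\mathbb V_{k_m}$. By (B.6), all intermediate vectors have squared norm at most $CN\ln n\le n^{1-b/2}$. Lemma 4(b) gives

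$$|r(u)|\le\kappa\sqrt{k^*}\|v^0\|+\kappa\sum_{k_m>k^*}w_mk_m+(M+1)n^{-2}=o(N)+O(\kappa\Gamma).$$

By (B.5),

$$S'u=S_{\le k_0}'u+\sum_{j>k_0}\gamma_jS_j^2-\sum_{j>k_0}(1-\gamma_j)\beta_jS_j+S_{>k_0}'e.$$

The first and third terms are $o(N)$, by Lemma 3(a) and (B.8). The second equals

$$\sum\nolimits'w_m\big(\|S_{\le k_m}\|^2-\|S_{\le k_0}\|^2\big)=\Gamma+O(\eta_n\Gamma)+o(N).$$

The fourth is at most $\sum'w_m\|S_{\le k_m}\|\|e^m\|$ in absolute value. Models with $k_m\le k^*$ contribute $C\sqrt R\cdot o(\sqrt N)$, by (B.7). The others contribute at most $\kappa\Gamma$. Thus (B.2) becomes

$$G_n(\mathbf w)=\mathcal R(\mathbf w)+\mathrm{pen}(\mathbf w)-\Gamma+O(\eta_n\Gamma)+o(N).\tag{B.12}$$

*Step 4: the penalty.* We claim that

$$\mathrm{pen}(\mathbf w)=\{1+\sqrt{\eta_n}+O(\eta_n)\}\sum_mw_md_{k_m}.\tag{B.13}$$

This is immediate for (3). Consider (4), with $h=1/\ln n$. By Lemma 4(d), $\|\widehat\beta^M-\beta\|^2\le Cn^{1-b}$. So $|\widehat\varepsilon_i-\varepsilon_i|\le h^2$ outside a set of at most $Cn^{1-b}h^{-4}$ indices. By (B.1), this set contributes at most $\kappa$ to $\sum z_iz_i'$ in operator norm.

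Put $W(t)=\sum_i\mathbf 1(|\varepsilon_i|\le t)z_iz_i'$. In the present coordinates, $2h\widehat H_m$ lies between the leading $k_m\times k_m$ blocks of $W(h-h^2)-\kappa I$ and $W(h+h^2)+\kappa I$. By Assumption 5, the compensator of $W(h\pm h^2)$ is $2hI+O(h^2)$.

For a symmetric $d\times d$ matrix martingale with increments of norm at most $L$ and predictable variation of norm at most $v$, the norm exceeds $x$ with probability at most $2d\exp\{-x^2/(2v+2Lx/3)\}$ (Tropp, 2011). Here $L,v\le\kappa$. Hence, w.p.a.1, $\max_m\|\widehat H_m-I\|=O(h)$. The definition of $\widehat d_m$ does not depend on the basis, so $\widehat d_m=d_{k_m}\{1+O(h)\}$. This proves (B.13).

*Step 5: comparison with a rounded oracle.* By (B.10), (B.12) and (B.13),

$$G_n(\widehat{\mathbf w})\ge\{1-o(1)\}\mathcal R(\widehat{\mathbf w})-o(R).$$

Fix $\delta\in(0,1/2)$. Starting from $\gamma_j(\mathbf w^*)$, replace values above $1-\delta$ by one and values below $\delta$ by zero. If $k_0\ge1$, then $(1-\gamma_1(\mathbf w^*))_+^2\le Q(\mathbf w^*)/B_{k_0}\to0$, so the new sequence equals one for $j\le k_0+1$. It therefore defines a vector $\mathbf w^\circ\in\mathcal W$ with no weight on poor models. By construction,

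$$Q(\mathbf w^\circ)\le(1-\delta)^{-2}Q(\mathbf w^*),\qquad\Gamma(\mathbf w^\circ)\le Ck_0+Q(\mathbf w^\circ)/\delta=O(R).$$

Moreover, $u(\mathbf w^\circ)_{\le k_0}=(S+e)_{\le k_0}$. By (B.7) and (B.9), $\|u(\mathbf w^\circ)\|^2=Q(\mathbf w^\circ)+o(R)$, so (B.4) holds at $\mathbf w^\circ$. Using (B.9), (B.10), (B.12) and (B.13),

$$G_n(\mathbf w^\circ)=K+Q(\mathbf w^\circ)/2+o(R)\le(1-\delta)^{-2}R^*+o(R).$$

Since $G_n(\widehat{\mathbf w})\le G_n(\mathbf w^\circ)$ and $\delta$ is arbitrary, the oracle inequality follows.

Finally, (B.11) shows that, w.p.a.1, either $R^*>n^{1-b}$ or $\min_{k\le p}\{k+nA(k)\}\le C(R^*+a_n)$. Under (5), choose $a_n$ of smaller order than this minimum. Then $R^*/\ln n\to\infty$ in probability. □

**Proof of Theorem 3.** Here $K=0$, $\varphi_i=\sigma^2$, $z_{ij}=x_{ij}/(\sigma\sqrt n)$ and $\beta=\sigma\sqrt n\,\boldsymbol\theta$. Let $J=\lfloor\ln n/(8\ln100)\rfloor$, and let $L$ be a large integer. Take $k_m=LJ+m-1$ for $m\le M=J+1$, so that $p=(L+1)J$. Define

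$$\beta_1^0=\sqrt n,\qquad\beta_j^0=0\quad(2\le j\le k_1),\qquad\beta_{k_1+l}^0=n^{1/4}100^{-l}\ge n^{1/8}\quad(1\le l\le J).$$

Let $\Theta_n$ correspond to the box $\beta^0+[-\ln^3n,\ln^3n]^p$. Assumptions 1, 3 and 5 are immediate, and Lemma 1 gives Assumption 2. Lemma 4(d), whose proof does not use Assumption 4, gives

$$\|e^m\|\le\kappa\beta_{k_m+1}\quad(m<M),\qquad\|e^M\|\le\kappa.$$

This verifies Assumption 4. Given the errors, $S_2,\ldots,S_p$ are independent centered normal variables with common variance $1+o_p(1)$. In particular, $\|S\|^2=p\{1+o_p(1)\}$.

*Lower bound on the oracle loss.* For $\mathbf w\in[0,1]^M$, put $\gamma_j=\sum_mw_m\mathbf 1(k_m\ge j)$ and $v_j=(\gamma_j-1)(\beta_j+S_j)$. Then $u(\mathbf w)=S+v+\sum_mw_me^m$. For $j=1$ and for $j>k_1$, we have $|\gamma_j-1|\le2\|v\|/\beta_j$. Hence $w_m\le4\|v\|/\beta_{k_m+1}$ for $m<M$, and

$$\|u(\mathbf w)-S-v\|\le\kappa(\|v\|+1).\tag{B.14}$$

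It follows that $\|v\|\le C(\|u\|+\|S\|+1)$. For $2\le j\le k_1$ we have $\gamma_j=\gamma_1$, and so $|v_j|\le\kappa\|v\|$. Therefore $(1+\kappa)\|u\|+\kappa\ge\|(S_2,\ldots,S_{k_1})\|$. Lemma 4(c) and convexity give $\inf\mathrm{KL}\ge LJ/3$ w.p.a.1. Choosing $L$ large proves (i).

*Upper bound on the oracle loss.* For $j>k_1$, let $t_j=1$ if $S_j>1$, and $t_j=1/50$ otherwise. Set $\gamma_j=1-t_j/(\beta_j+S_j)$ for these $j$, and $\gamma_j=1$ for $j\le k_1$. Successive coefficients shrink by a factor close to $100$, so this sequence is nonincreasing and defines a point of the simplex. At this point $v_j=-t_j$ for $j>k_1$, and $v_j=0$ otherwise. Moreover,

$$2t_jS_j-t_j^2\ge\mathbf 1(S_j>1)-|S_j|/25-1/2500.$$

By the law of large numbers and (B.14), $\|u\|^2\le p-0.11J$ w.p.a.1. Thus $\inf\mathrm{KL}\le p/2-J/20$ w.p.a.1, uniformly over $\Theta_n$.

*Lower bound for every rule.* Give $\beta$ the uniform prior on the box. The posterior density at $\beta+u$ is proportional to $e^{-\mathcal L(u)}$ on the box. Since the diameter of the box is a power of $\ln n$, Lemma 4 gives $\mathcal L(u)=-S'u+\|u\|^2/2+o(1)$ uniformly there.

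W.p.a.1 under the joint law, $\beta$ is at distance at least $\ln n$ from the boundary, and $\|S\|\le(\ln n)/2$. The box then has $N(\beta+S,I)$-probability $1-o(1)$. So the posterior density is at most $1+o(1)$ times this normal density. A normal law gives the most mass to a ball of given radius when the ball is centered at its mean. Hence every ball of squared radius $p-J/30$ has posterior mass at most

$$\{1+o(1)\}P(\chi_p^2\le p-J/30)\to0.$$

Apply this to the ball centered at $\sum_m\widetilde w_m\widehat\beta^m$. With prior-averaged probability tending to one, $\|u(\widetilde{\mathbf w})\|^2>p-J/30$, and so $\mathrm{KL}(\widetilde{\mathbf w})\ge p/2-J/40$. Together with the upper bound on the oracle loss, this proves (ii) with $\delta=1/\{20(L+1)\}$. □

**Proof of Theorem 4.** Take a nonrandom net of the ball of radius $n^C$ in $\mathbb R^p$, with mesh $n^{-C-2}$. Its log-cardinality is $O(p\ln n)$. By Assumption 6, moving a parameter to the net changes the log-likelihood and the KL loss by $O(1/n)$.

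For two net points, let $\mu_i$ and $\nu_i$ be their fitted values, and define

$$\xi_i(y)=\rho_\tau\{a(y)-a(\mu_i)\}-\rho_\tau\{a(y)-a(\nu_i)\},\qquad X_i=\xi_i(y_i)-\xi_i(q_i).$$

The sum $\mathcal M=\sum_i(X_i-\mathbb E_iX_i)$ is the difference of the two negative log-likelihoods minus the difference of the two KL losses. For the net points nearest to $\widehat{\boldsymbol\theta}(\widehat{\mathbf w})$ and $\widehat{\boldsymbol\theta}(\mathbf w^*)$, it follows that

$$\Delta\le\mathrm{pen}(\mathbf w^*)+|\mathcal M|+O(1/n).\tag{B.15}$$

As a function of $a(y)$, $\xi_i$ is 1-Lipschitz and has oscillation $|a(\mu_i)-a(\nu_i)|$. With $t_i=\min\{1,|a(\mu_i)-a(\nu_i)|\}$, we obtain

$$|X_i|\le C|\varepsilon_i|,\qquad|X_i|\le C(1+|\varepsilon_i|)t_i.$$

(i) The first bound gives $V=O_p(n)$ uniformly over pairs. Lemma 2 and (B.15) prove the claim.

(ii) The second bound gives $\mathbb E_i\exp\{s(X_i-\mathbb E_iX_i)\}\le\exp(Cs^2t_i^2)$ for $|s|\le c$. Take a union bound over pairs and over $s=\pm c2^{-j}$, $0\le j\le5\log_2n$. With probability at least $1-n^{-2}$, all pairs satisfy

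$$|\mathcal M|\le C\Big(D_n\sum_it_i^2\Big)^{1/2}+CD_n.$$

The total variation distance between $f(\cdot,\mu_i)$ and $f(\cdot,\nu_i)$ is at least $ct_i$, as is seen from their distribution functions. By the triangle and Pinsker inequalities, $\sum_it_i^2$ is at most $C$ times the sum of the two KL losses. Hence

$$\Delta\le\mathrm{pen}(\mathbf w^*)+C\sqrt{D_n\{2\mathrm{KL}(\mathbf w^*)+\Delta\}}+CD_n.$$

Solving for $\Delta$ proves the claim.

(iii) Split the sample into residue classes modulo $\ell_n$, as in Lemma 1. For an independent sample, conditioning on $\mathbf x_i$ is the same as conditioning on $\mathcal F_{i-1}$. The above bounds on $\mathcal M$ therefore hold in every class, except with total probability at most $\ell_nn^{-2}+n\beta_{\rm mix}(\ell_n)\to0$. Summing over classes and applying Cauchy–Schwarz replaces $p\ln n$ by $\ell_np\ln n$. □
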